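\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=.9in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\uI}{\underline{I}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
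\DeclareMathOperator{\diag}{diag}

\title{Near-optimality and stability of Bramble--Pasciak-type methods\\ with a semi-definite inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bramble--Pasciak-type methods solve symmetric saddle point systems by three-term recurrences in a non-standard inner product. This inner product can degenerate as the preconditioner for the leading block improves. We develop a convergence theory that only requires it to be positive semi-definite. In exact arithmetic, one additional vector update makes the iterates as accurate as those of full GMRES, in the norms defined by the block preconditioners and up to a factor that depends only on upper bounds for the preconditioned blocks. For inexact computations we introduce a stabilized three-term recurrence with one solve per block and step. Let the solves have arbitrary, possibly nonlinear, relative errors $\eta$, and all other operations relative errors $u$, in the same norms. We prove that $k$ steps attain, up to a factor $O(\sqrt k)$, the polynomial min-max bound on the spectrum, with one point added and every point widened by $O(k^{5/2}(\eta^{1/2}+u^{1/3}))$. This width must be at most half the distance of these points from the origin. The limiting accuracy is proportional to $u$ and independent of $\eta$. No constant depends on the smallest eigenvalue of the inner product matrix. The exponent of $\eta$ cannot be improved, even for flexible GMRES.
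\end{abstract}

\section{Introduction}

The subject of this paper is the iterative solution of
\begin{equation}\label{eq:sys}
\cS\xi=b,\qquad \cS=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix},
\end{equation}
where $A\in\R^{n\times n}$ and $C\in\R^{m\times m}$ are symmetric, $A\succ0$, $C\succeq0$, and $B\in\R^{m\times n}$ has rank $m$. Let $A_0\succ0$ and $S_0\succ0$ be symmetric preconditioners for $A$ and $S=C+BA^{-1}B^T$. Following Greif, Liesen and Ramme \cite{GLR}, we set
\begin{equation}\label{eq:PH}
\cP=\begin{bmatrix}A_0&0\\\alpha B&\beta S_0\end{bmatrix},\qquad
\cH=\begin{bmatrix}E&0\\0&S_0\end{bmatrix},\qquad E=\beta(A_0-\alpha A),\qquad \cT=\cP^{-1}\cS .
\end{equation}
Throughout, $(\alpha,\beta)$ is one of $(1,-1)$, $(-1,1)$ and $(1,1)$. These pairs give the method of Bramble and Pasciak (BP) \cite{BP}, the BP$^+$ method \cite{SW}, and the BP$^-$ method \cite{GLR}. In each case $\cH\cT$ is symmetric. If $\cH\succ0$, one can therefore run MINRES in the $\cH$-inner product, and for BP also CG. This replaces the long recurrences of GMRES by three-term recurrences.

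The price is that convergence is measured with $\cH$. The natural norms of the problem are defined by
\[
\cD=\diag(A_0,S_0),
\]
namely $\norm{\cdot}_{\cD}$ for iterates and $\norm{\cdot}_{\cD^{-1}}$ for residuals. The usual passage from one inner product to another loses the square root of the condition number of $\cD^{-1}\cH$; see, e.g., \cite{Emb}. For BP and BP$^-$ this number tends to infinity as $A_0$ approaches $A$. Moreover, $Ex$ is computed as a difference of nearly equal vectors, and $A_0x$ is often available only through a recurrence. The conditioning of $\cH$ is named in \cite[Section~1]{GLR} as a motivation for modifying the original method.

The common remedy is a safety factor in $A_0$, but this changes the spectrum considerably. For BP with $C=0$, $S_0=S$ and $A_0=\gamma A$, $\gamma<1$, the eigenvalues spread around $1$ by about $\sqrt{1-\gamma}$ \cite[Section~3.1]{GLR}. A different inner product does not remove the difficulty either. For $\gamma=1$ the matrix $\cT$ has nontrivial Jordan blocks, so it is not normal in any inner product, and the theory of Faber and Manteuffel \cite{FM} provides none.

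Our goal is to show that the conditioning of $\cH$ relative to $\cD$ can be eliminated from the convergence theory, for exact and for inexact computations. We assume only $\cH\succeq0$ and prove the following.
\begin{enumerate}[(i)]
\item In exact arithmetic, a correction by one vector update gives iterates that are near-optimal in the natural norms, for every right-hand side and at every step (Theorem~\ref{thm:exact}). For BP with $A_0\preceq A\preceq2A_0$ and any $S_0$, the corrected CG iterate has an energy error no larger than that of any vector in the Krylov subspace.
\item There is a three-term recurrence that retains a convergence bound in terms of the full spectrum when all operations are inexact, provided the errors are small in terms of the number of steps and the eigenvalue closest to zero (Theorem~\ref{thm:main}). This is our main result. The errors in the solves with $A_0$ and $S_0$ may be nonlinear, and they do not limit the final accuracy.
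\item Without the correction the iterates can diverge exponentially. Without the stabilization the recurrence can break down after logarithmically many steps. The square-root dependence on the accuracy of the solves in (ii) is optimal, also for flexible GMRES (Section~\ref{sec:examples}).
\end{enumerate}

Several parts of the problem have been studied before. Bramble, Pasciak and Vassilev \cite{BPV} pass from a semi-norm to a norm at the cost of one step in their analysis of the inexact Uzawa iteration, and the elementary result (i) is in the same spirit. For constraint preconditioners, Rozlo\v zn\'\i k and Simoncini \cite{RS} traced divergence to the value of the residual polynomial at $1$. Growth of null space components is also known in the Lanczos method for eigenvalue problems with a semi-definite mass matrix, where it is treated by purification and restarts \cite{Mee,NPEJ}. The attainable accuracy of segregated saddle point solvers is analyzed in \cite{JR}. For inexact preconditioning of CG and GMRES we refer to \cite{GY,GN,Saad}, and for inexact Schur complement products to \cite{SS}.

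The model for (ii) is the finite precision theory of Greenbaum \cite{Gre} and Paige \cite{Pai09,Pai10}; see also \cite{MMS}. That theory needs inner products that are accurate relative to the norm they define, which fails here. Our stabilization appends to each Lanczos vector a short vector that records how it was formed. The dominant errors in the inner products then amount to an \emph{exact} change of the inner product on the appended coordinates. Such a change is harmless, because these coordinates form a single eigenspace. We are not aware of an earlier convergence theorem for Bramble--Pasciak-type Krylov methods that covers inexact operations and a singular $\cH$.

Section~\ref{sec:exact} treats exact arithmetic. Section~\ref{sec:inexact} contains the stabilized recurrence and its analysis. Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:concl} discusses the scope of the results.

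\section{Corrected iterates in exact arithmetic}\label{sec:exact}

We write $v=(v',v'')$ for the two blocks of a vector in $\R^{n+m}$. Let $\Phi_k$ be the set of real polynomials $\varphi$ of degree at most $k$ with $\varphi(0)=1$, and let $\cK_k=\operatorname{span}\{\cT^i\cP^{-1}b:0\le i<k\}$. Our constants depend only on a number $L\ge1$ with
\begin{equation}\label{eq:L}
\norm{A_0^{-1/2}AA_0^{-1/2}}_2\le L,\qquad
\norm{S_0^{-1/2}BA_0^{-1/2}}_2\le L,\qquad
\norm{S_0^{-1/2}CS_0^{-1/2}}_2\le L .
\end{equation}
We also put $h=\lambda_{\max}(\cD^{-1}\cH)$, so that $1\le h\le L+1$. For BP$^-$ we always have $h=1$. For BP we have $h=1$ whenever $A\preceq2A_0$.

All proofs use \emph{scaled coordinates}, in which iterates are multiplied by $\cD^{1/2}$ and residuals by $\cD^{-1/2}$. Then $A_0=I$ and $S_0=I$, and both natural norms become the Euclidean norm $\norm{\cdot}$.

For an approximation $\xi$ with preconditioned residual $z=\cP^{-1}(b-\cS\xi)$ we define the \emph{corrected iterate}
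\begin{equation}\label{eq:corr}
\wh\xi=\xi+\alpha\,(z',0).
\end{equation}
It requires no further solve once $z$ is known.

\begin{lemma}\label{lem:id}
The corrected iterate satisfies $b-\cS\wh\xi=\beta\cH z$. In scaled coordinates, the symmetric matrix
\[
\cN=\begin{bmatrix}-\alpha\beta I&B^T\\B&-\alpha I-\beta(C+\alpha BB^T)\end{bmatrix}
\]
satisfies
\begin{equation}\label{eq:N}
\cT=\alpha I+\cN\cH,\qquad \cS\cP^{-T}=\alpha I+\cH\cN,\qquad (\cN w)'=-\alpha\beta\,(\cP^{-T}w)'\quad\text{for all }w.
\end{equation}
\end{lemma}

\begin{proof}
We have $b-\cS\wh\xi=\cP z-\alpha\cS(z',0)=((A_0-\alpha A)z',\beta S_0z'')=\beta\cH z$. In scaled coordinates,
\[
\cP^{-1}=\begin{bmatrix}I&0\\-\alpha\beta B&\beta I\end{bmatrix},\qquad
\cT=\begin{bmatrix}A&B^T\\BE&-\beta(C+\alpha BB^T)\end{bmatrix},
\]
and $A=\alpha I-\alpha\beta E$. This gives the first identity in \eqref{eq:N}, and the second is its transpose. The third follows from $(\cP^{-T}w)'=w'-\alpha\beta B^Tw''$.
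\end{proof}

Let $\cH\succeq0$. In scaled coordinates, $M_0=\cH^{1/2}\cN\cH^{1/2}$ satisfies
\begin{equation}\label{eq:M0}
\cH^{1/2}\cT=(\alpha I+M_0)\cH^{1/2},\qquad \sigma(\cT)=\sigma(\alpha I+M_0).
\end{equation}
Thus MINRES in the $\cH$-semi-inner product, and CG in the case of BP, are the ordinary methods for a nonsingular symmetric matrix. They can be continued until $\cH z=0$, and then $\wh\xi$ solves \eqref{eq:sys}.

To measure errors $e=(x,y)$ we use the energy norm that comes with the block $LDL^T$ factorization of $\cS$,
\[
\norm{e}_{\rm en}^2=\norm{x+A^{-1}B^Ty}_A^2+\norm{y}_S^2 .
\]
It does not depend on the preconditioners.

\begin{theorem}\label{thm:exact}
Let $\cH\succeq0$, let \eqref{eq:L} hold, and let $\xi_*=\cS^{-1}b$.
\begin{enumerate}[(i)]
\item If $\xi_k$ minimizes $\norm{\cP^{-1}(b-\cS\xi)}_{\cH}$ over $\cK_k$, as the MINRES iterate does, then
\[
\norm{b-\cS\wh\xi_k}_{\cD^{-1}}\le h\min_{\xi\in\cK_k}\norm{\cP^{-1}(b-\cS\xi)}_{\cD}
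\le h(1+L)\min_{\xi\in\cK_k}\norm{b-\cS\xi}_{\cD^{-1}} .
\]
\item For BP, if $\xi_k$ minimizes $\norm{\xi_*-\xi}_{\cH\cT}$ over $\cK_k$, as the CG iterate does, then
\[
\norm{\xi_*-\wh\xi_k}_{\rm en}\le h\min_{\xi\in\cK_k}\norm{\xi_*-\xi}_{\rm en}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $z_k$ and $z$ be the preconditioned residuals of $\xi_k$ and of any $\xi\in\cK_k$. By Lemma~\ref{lem:id},
\[
\norm{b-\cS\wh\xi_k}=\norm{\cH z_k}\le\sqrt h\,\norm{z_k}_{\cH}\le\sqrt h\,\norm{z}_{\cH}\le h\norm{z}.
\]
The second inequality follows from $\norm{\cP^{-1}}\le1+L$.

(ii) Here $E=A-I$ commutes with $A$, and $0\preceq E\preceq hI$. Let $e=\xi_*-\xi=(x,y)$ and $v=x+A^{-1}B^Ty$. Expanding both sides shows that $e^T\cH\cT e=v^TAEv+y^TSy$. Since $z'=Av$, the correction leaves $y$ unchanged and replaces $v$ by $-Ev$. Hence, for every $\xi$,
\[
\norm{\xi_*-\wh\xi}_{\rm en}^2=v^TAE^2v+y^TSy\le h\norm{e}_{\cH\cT}^2,\qquad \norm{e}_{\cH\cT}^2\le h\norm{e}_{\rm en}^2 .
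\]
The minimality of $\xi_k$ finishes the proof.
\end{proof}

The two minima in (i) are the residual norms of full GMRES with left and with right preconditioning in the natural inner products. A factor $h=1$ is possible because $\wh\xi_k$ need not lie in $\cK_k$.

\section{Convergence analysis for inexact operations}\label{sec:inexact}

\subsection{A stabilized three-term recurrence}

By Lemma~\ref{lem:id}, the corrected residuals lie in a Krylov subspace of $\cS\cP^{-T}$. We build a basis $w_1,w_2,\dots$ of this space. To evaluate inner products we carry along vectors $q_j$ that satisfy $Eq_j=w_j'$ in exact arithmetic. We also carry short vectors $g_j$, which provide the stabilization.

For a run of $k$ steps we thus work with triples $\bv=(w,q,g)\in\R^{n+m}\times\R^n\times\R^{k+1}$ and with the symmetric bilinear form
\begin{equation}\label{eq:form}
[\bv,\wt\bv]=\tfrac12\bigl(q^T\wt w'+\wt q^{\,T}w'\bigr)+(w'')^TS_0^{-1}\wt w''+g^T\wt g .
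\end{equation}
This form is indefinite on the space of all triples. Algorithm~\ref{alg} is a Lanczos process for it, followed by the MINRES update \cite{PS}. There $e_j$ is the $j$th unit vector, and $\uI$ is an identity matrix with a zero row appended. The matrix $J_j\in\R^{(j+1)\times j}$ is tridiagonal, with diagonal $a_1,\dots,a_j$, subdiagonal $\gamma_2,\dots,\gamma_{j+1}$ and superdiagonal $\gamma_2,\dots,\gamma_j$.

\begin{algorithm}[h]
\caption{Stabilized Bramble--Pasciak-type MINRES with parameter $\theta\ge0$.}\label{alg}
\begin{algorithmic}
\STATE $t=A_0^{-1}b'$,\quad $\xi_0=(\alpha t,0)$,\quad $\wt\bv=(b-\cS\xi_0,\ \beta t,\ \theta e_1)$
\STATE $\gamma_1=[\wt\bv,\wt\bv]^{1/2}$,\quad $\bv_1=\wt\bv/\gamma_1$,\quad $\bv_0=0$,\quad $d_0=d_{-1}=0$
\FOR{$j=1,\dots,k$, with $\bv_j=(w_j,q_j,g_j)$,}
\STATE $p_j''=\beta S_0^{-1}w_j''$,\quad $p_j'=A_0^{-1}(w_j'-\alpha B^Tp_j'')$
\STATE $\bs=(\cS p_j-\alpha w_j,\ -\alpha\beta p_j',\ \theta e_{j+1})-\gamma_j\bv_{j-1}$
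\STATE $a_j=[\bs,\bv_j]$,\quad $\wt\bv=\bs-a_j\bv_j$
\STATE $\gamma_{j+1}=[\wt\bv,\wt\bv]^{1/2}$,\quad $\bv_{j+1}=\wt\bv/\gamma_{j+1}$
\STATE Update by Givens rotations the triangular factor $R=(r_{il})$ of $J_j+\alpha\uI$, and the vector $f$ obtained by applying the same rotations to $\gamma_1e_1$
\STATE $d_j=(p_j-r_{j-1,j}d_{j-1}-r_{j-2,j}d_{j-2})/r_{jj}$,\quad $\xi_j=\xi_{j-1}+f_jd_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The vector $S_0^{-1}\wt w''$ computed for $\gamma_j$ is divided by $\gamma_j$ and reused for $p_j''$ and $a_j$. A step therefore costs one solve with each of $A_0$ and $S_0$, and one product with each of $A$, $B$, $B^T$ and $C$. No products with $A_0$ or $S_0$ occur, and the number of stored vectors is fixed.

Suppose that $\theta=0$ and all operations are exact. By \eqref{eq:N}, the vectors $z_j=(q_j,S_0^{-1}w_j'')$ are then the $\cH$-orthonormal Lanczos vectors for $\cT$ and $\beta\cP^{-1}b$, and $w_j=\cH z_j$. So the algorithm produces the corrected iterates of Theorem~\ref{thm:exact}(i). For $\theta>0$, the vector $g_j/\theta$ contains, up to signs, the coefficients that express $q_j$ through the outputs of the solves with $A_0$. The last term of \eqref{eq:form} penalizes large coefficients.

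We use the following error model. Residual-type vectors such as $b$ and $w_j$ are measured with $\cD^{-1}$ or its blocks. Iterate-type vectors such as $\xi_j$, $p_j$, $d_j$ and $q_j$ are measured with $\cD$ or its blocks, and $g_j$ with the Euclidean norm.
\begin{enumerate}[(E1)]
\item A solve with $A_0$ or $S_0$ and right-hand side $r$ has an error of norm at most $\eta\norm{r}$.
\item A product of $A$, $B$, $B^T$ or $C$ with $x$ has an error of norm at most $u\norm{x}$. The error of a vector operation $x+cy$, including a scaling, is at most $u(\norm{x}+|c|\norm{y})$. The error of an inner product $x^Ty$ is at most $u\norm{x}\norm{y}$. Scalar operations have relative error at most $u$.
\end{enumerate}
The errors are otherwise arbitrary. In particular, the solves may be inner iterations.

Let
\[
\Lambda=\sigma(\cT)\cup\{\alpha\},\qquad \lambda_0=\min_{\lambda\in\Lambda}|\lambda|\in(0,1],\qquad \Lambda_\delta=\Lambda+[-\delta,\delta].
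\]
We write $\norm{\varphi}_\delta$ for the maximum of $|\varphi|$ on $\Lambda_\delta$. The sum of $\norm{\varphi}_\delta$ and the Lipschitz constant of $\varphi$ on $\Lambda_\delta$ is denoted by $\norm{\varphi}_{\delta,\rm Lip}$.

\begin{theorem}\label{thm:main}
For every $L\ge1$ there are constants $c_0,c_1\ge1$ with the following property. Let $\cH\succeq0$, let \eqref{eq:L} hold, and let $\norm{b}_{\cD^{-1}}\le1$. Suppose that $k\ge1$ and $\theta>0$ satisfy
\begin{equation}\label{eq:cond}
\theta\ge c_0\sqrt k\,\bigl(\eta^{1/2}+u^{1/3}\bigr)\qquad\text{and}\qquad \delta:=c_0k^2\theta\le\lambda_0/2 .
\end{equation}
Then, under {\rm(E1)} and {\rm(E2)}, Algorithm~\ref{alg} completes $k$ steps without breakdown, and for every $\varphi\in\Phi_k$ the computed iterate satisfies
\begin{equation}\label{eq:main}
\norm{b-\cS\xi_k}_{\cD^{-1}}\le c_1\sqrt k\,\min\Bigl\{\norm{\varphi}_\delta,\ \norm{\varphi(\cT)\cP^{-1}b}_{\cD}+\delta\norm{\varphi}_{\delta,\rm Lip}\Bigr\}+c_1\frac{k^2u}{\lambda_0^2}.
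\end{equation}
\end{theorem}

The first entry of the minimum is the bound for a symmetric matrix with spectrum in $\Lambda_\delta$, although $\cT$ need not be diagonalizable. It accounts for clusters and outliers, and eigenvalue inclusions such as those in \cite[Section~3.2]{GLR} can be inserted into it. In the second entry one may take the residual polynomial of exact full GMRES. This gives an inexact counterpart of Theorem~\ref{thm:exact}(i).

\begin{remark}\label{rem:model}
In floating point arithmetic without underflow or overflow, the standard bounds \cite[Chapter~3]{Hig} give (E2). One can take for $u$ the unit roundoff multiplied by $L\max\{\kappa_2(A_0),\kappa_2(S_0)\}$ and by a low-degree polynomial in $n+m$. The Euclidean condition numbers of $A_0$ and $S_0$ therefore still enter, through $u$ and $\eta$. What does not enter is the distance of $\cH$ from singularity. For BP and BP$^-$ the theorem also covers a slight violation $E\succeq-\epsilon A_0$ of the scaling condition. Indeed, an exact solve with $A_0$ is a solve of accuracy $\epsilon$ with the admissible preconditioner $(1+\beta\epsilon)A_0$.
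\end{remark}

\subsection{Two auxiliary results}

The first lemma explains the stabilization. We use scaled coordinates, and for a triple $\bv=(w,q,g)$ we put $z=(q,w'')$.

\begin{lemma}\label{lem:span}
Let $\cH\succeq0$, $1\le j\le k+1$, $0<\theta\le1\le\mu$ and $8j\mu\nu\le\theta^2$. Let $\bt_1,\dots,\bt_j$ be triples such that the components of $\bt_i$ satisfy
\[
\norm{q}\le\mu,\qquad\norm{w'-Eq}\le\nu,\qquad\norm{g-\theta e_i}\le\nu .
\]
Then the $\bt_i$ are linearly independent, and $[\cdot,\cdot]$ is positive definite on their span. There is a symmetric matrix $\Gamma$ with $\frac12I\preceq\Gamma^2\preceq\frac32I$ such that, on this span,
\begin{equation}\label{eq:iota}
[\bv,\wt\bv]=\iota(\bv)^T\iota(\wt\bv),\qquad\text{where}\quad \iota(\bv)=(\cH^{1/2}z,\ \Gamma g).
\end{equation}
Every $\bv$ in the span with $[\bv,\bv]=1$ satisfies
\begin{equation}\label{eq:unit}
\norm{g}\le\sqrt2,\qquad\norm{w-\cH z}\le\theta,\qquad\norm{w}\le\sqrt h+1,\qquad\norm{q}\le4\mu\sqrt k/\theta .
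\end{equation}
\end{lemma}

\begin{proof}
Let $\bv=\sum_ic_i\bt_i$. Then $\norm{g}\ge(\theta-\sqrt j\,\nu)\norm{c}\ge\theta\norm{c}/2$, so the map $c\mapsto g$ is injective. Moreover,
\begin{equation}\label{eq:qg}
\norm{q}\le\frac{2\sqrt j\,\mu}{\theta}\norm{g},\qquad
\norm{w'-Eq}\le\frac{2\sqrt j\,\nu}{\theta}\norm{g}\le\frac\theta4\norm{g}.
\end{equation}
Consequently $q^T(w'-Eq)$ is a quadratic form in $g$ of modulus at most $4j\mu\nu\theta^{-2}\norm{g}^2\le\frac12\norm{g}^2$. We write it as $g^T\Xi g$ with a symmetric $\Xi$ and $\norm{\Xi}\le\frac12$. Then
\[
[\bv,\bv]=z^T\cH z+g^T(I+\Xi)g .
\]
This proves definiteness, and polarization gives \eqref{eq:iota} with $\Gamma=(I+\Xi)^{1/2}$. If $[\bv,\bv]=1$, then $\norm{g}\le\sqrt2$ and $\norm{\cH z}\le\sqrt h$. The other bounds in \eqref{eq:unit} follow from \eqref{eq:qg}, from $w-\cH z=(w'-Eq,0)$, and from $j\le2k$.
\end{proof}

The matrix $\Xi$ may have norm of order one. It will nevertheless not count as a perturbation, since $\diag(M_0,0)$ is symmetric whichever inner product is used on its second block.

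The second lemma is a version of Greenbaum's theorem \cite{Gre}. Her bound contains a fractional power of the local error, whereas we need linear dependence. We obtain it by applying Paige's augmentation \cite{Pai09,Pai10} repeatedly. The matrix $Z$ and the identity \eqref{eq:paige} below are due to him, as is the commutator estimate for $U$.

\begin{lemma}\label{lem:dil}
Let $M$ be symmetric, and let $J=J_k$ be tridiagonal as above, with $\gamma_2,\dots,\gamma_{k+1}>0$. Suppose that $\norm{M}$ and the moduli of the entries of $J$ are at most $\omega$. Let $v_0=0$ and $\epsilon\le\frac12$, and suppose that $|v_j^Tv_j-1|\le\epsilon$ for $1\le j\le k+1$ and
\[
\norm{Mv_j-\gamma_{j+1}v_{j+1}-a_jv_j-\gamma_jv_{j-1}}\le\epsilon,\qquad \gamma_{j+1}|v_j^Tv_{j+1}|\le\epsilon\qquad(1\le j\le k).
\]
Then there are a symmetric matrix $\Delta$ and a matrix $\wh V$ with $k+1$ orthonormal columns such that
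\[
(I_{k+1}\otimes M+\Delta)\,\wh V\uI=\wh VJ,\qquad \wh Ve_1=(v_1/\norm{v_1},0,\dots,0),\qquad\norm{\Delta}_F\le c(\omega)\,k^2\epsilon .
\]
\end{lemma}

\begin{proof}
In this proof the constants in $O(\cdot)$ depend only on $\omega$. After normalizing the $v_j$, the two displayed hypotheses hold with $O(\epsilon)$ in place of $\epsilon$. Let $V=[v_1,\dots,v_{k+1}]$ and $F=MV\uI-VJ$. Write $V^TV=I+U+U^T$ with $U$ strictly upper triangular.

For an upper triangular $X$ of order $k+1$, let $X_\circ$ be its leading block of order $k$, and put $\partial X=XJ-JX_\circ$. Then $X\uI=\uI X_\circ$, and $\partial(XY)=X\,\partial Y+(\partial X)Y_\circ$ for upper triangular $X$ and $Y$.

The $(i,j)$ entry of $\partial U$ vanishes for $i>j$. For $i=j$ it equals $\gamma_{j+1}v_j^Tv_{j+1}-\gamma_jv_{j-1}^Tv_j=O(\epsilon)$. For $i<j$ we have, with the Kronecker symbol,
\[
(UJ)_{ij}=v_i^TVJe_j-\gamma_j\delta_{i+1,j},\qquad (JU_\circ)_{ij}=v_j^TVJe_i-\gamma_j\delta_{i+1,j}.
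\]
Since $M$ is symmetric, the difference is $v_j^TFe_i-v_i^TFe_j=O(\epsilon)$. Thus $\norm{\partial U}_F=O(k\epsilon)$.

Let $Y=(I+U)^{-1}$ and $Z=I-Y$. The matrix $Z$ is strictly upper triangular, and
\begin{equation}\label{eq:paige}
(VY)^T(VY)=Y^T(Y^{-1}+Y^{-T}-I)Y=I-Z^TZ .
\end{equation}
Hence $\norm{Z}\le1$, $\norm{VY}\le1$ and $\norm{Y}\le2$. The product rule gives $\partial Z=-\partial Y=Y(\partial U)Y_\circ$. So both $\partial Z$ and $V\partial Y$ have Frobenius norm $O(k\epsilon)$.

Let $V^{(i)}$ consist of the blocks $VY,VYZ,\dots,VYZ^{i-1}$, stacked vertically. By \eqref{eq:paige} its Gram matrix is $I-(Z^i)^TZ^i$. Therefore $\norm{V^{(i)}}\le1$, and $\wh V=V^{(k+1)}$ has orthonormal columns. Its first column is as stated, because $Ze_1=0$. Put $F^{(i)}=(I_i\otimes M)V^{(i)}\uI-V^{(i)}J$, with $V^{(0)}$ and $F^{(0)}$ empty. Then
\[
V^{(i+1)}=\begin{bmatrix}VY\\V^{(i)}Z\end{bmatrix},\qquad
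F^{(i+1)}=\begin{bmatrix}FY_\circ-V\partial Y\\F^{(i)}Z_\circ-V^{(i)}\partial Z\end{bmatrix}.
\]
It follows that $\norm{F^{(i+1)}}_F\le\norm{F^{(i)}}_F+O(k\epsilon)$, so $\wh F=F^{(k+1)}$ has Frobenius norm $O(k^2\epsilon)$.

Finally, let $Q=\wh V\uI$. The matrix $Q^T\wh F=Q^T(I\otimes M)Q-\uI^TJ$ is symmetric. Hence
\[
\Delta=-\wh FQ^T-Q\wh F^T+Q(Q^T\wh F)Q^T
\]
is symmetric, and it satisfies $\Delta Q=-\wh F$ and $\norm{\Delta}_F\le3\norm{\wh F}_F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use scaled coordinates, and all symbols from Algorithm~\ref{alg} denote computed quantities. The constants in $O(\cdot)$ depend only on $L$, and $c_0$ is chosen large in terms of them. Put
\[
\varepsilon=\eta+u\sqrt k/\theta,\qquad M=\diag(M_0,0),\qquad \mu_1=2(\sqrt h+1),\qquad\mu=\mu_1\norm{\cN}+2,
\]
where the zero block of $M$ has order $k+1$. By \eqref{eq:cond},
\begin{equation}\label{eq:eps}
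\theta\le1/c_0,\qquad u\le\varepsilon,\qquad k\varepsilon\le2\theta^2/c_0^2 .
\end{equation}

Call a triple \emph{moderate} if $\norm{w}$ and $\norm{g}$ are $O(1)$ and $\norm{q}=O(\sqrt k/\theta)$. The error model and \eqref{eq:eps} give three facts.
\begin{itemize}
\item A linear combination of two moderate triples with coefficients $O(1)$ is computed with error $O(\varepsilon)$.
\item The form \eqref{eq:form} of two moderate triples is computed with error $O(\varepsilon)$.
\item The exact form of a moderate triple and a triple of size $O(\varepsilon)$ is $O(\varepsilon\sqrt k/\theta)=O(\theta)$.
\end{itemize}
We introduce two families of exact triples,
\[
\bt_1=\gamma_1\bv_1,\qquad \bt_{i+1}=\gamma_{i+1}\bv_{i+1}+a_i\bv_i+\gamma_i\bv_{i-1},\qquad
\bt_i^\circ=(\cH y_i,\ y_i',\ \theta e_i),
\]
where $y_1=\beta\cP^{-1}b$ and $y_{i+1}=\cN w_i$. For $\bt_i^\circ$ we have $w'=Eq$ and $z=y_i$.

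\medskip\noindent\emph{Step 1: the recurrence.}
We show by induction on $j\le k+1$ that $\bv_1,\dots,\bv_j$ are computed with $\gamma_1,\dots,\gamma_j>0$, that the entries of $J_{j-1}$ are at most $\norm{M}+1$ in modulus, and that
\begin{equation}\label{eq:ind}
\norm{g_i}\le2,\qquad\norm{w_i}\le\mu_1,\qquad\norm{q_i}\le8\mu\sqrt k/\theta,\qquad[\bv_i,\bv_i]\le2\qquad(i\le j).
\end{equation}
Along the way we derive
\begin{equation}\label{eq:local}
\bt_i=\bt_i^\circ+O(\varepsilon),\qquad[\bv_i,\bv_i]=1+O(\theta),\qquad\gamma_i[\bv_i,\bv_{i-1}]=O(\theta).
\end{equation}
The constants in \eqref{eq:local} depend only on the explicit bounds in the induction hypothesis, and thus not on $i$. Note that $\norm{y_i'}\le\mu-1$ for $i\le j+1$. By \eqref{eq:eps}, Lemma~\ref{lem:span} therefore applies with $\nu=O(\varepsilon)$ to $\bt_1,\dots,\bt_j$, followed by any triple of the form $\bt_{j+1}^\circ+O(\varepsilon)$. The span of $\bt_1,\dots,\bt_j$ equals that of $\bv_1,\dots,\bv_j$.

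Assume the claim for some $j$ with $1\le j\le k$. We have $p_j=\cP^{-T}w_j+O(\varepsilon)$, and so \eqref{eq:N} yields
\[
\bs=\bt_{j+1}^\circ-\gamma_j\bv_{j-1}+O(\varepsilon).
\]
In particular $\bs$ is moderate, and
\[
a_j=[\bs,\bv_j]+O(\varepsilon)=[\bt_{j+1}^\circ,\bv_j]-\gamma_j[\bv_{j-1},\bv_j]+O(\theta).
\]
Apply Lemma~\ref{lem:span} with last triple $\bt_{j+1}^\circ$, all of whose components are $O(1)$. The Cauchy--Schwarz inequality gives $a_j=O(1)$. Consequently $\wt\bv=\bs-a_j\bv_j+O(\varepsilon)$, and
\[
\wt\bt:=\wt\bv+a_j\bv_j+\gamma_j\bv_{j-1}=\bt_{j+1}^\circ+O(\varepsilon).
\]

Now apply Lemma~\ref{lem:span} with last triple $\wt\bt$. Since $\wt\bv$ has coefficient one on $\wt\bt$, the number $\rho=[\wt\bv,\wt\bv]^{1/2}$ is positive. By the triangle inequality $\rho=O(1)$. The triple $\wt\bv/\rho$ satisfies \eqref{eq:unit}, so it is moderate. The error bounds in (E1) and (E2) scale with the operands, and hence the computed value of $[\wt\bv,\wt\bv]$ is $\rho^2(1+O(\varepsilon))>0$. Thus $\gamma_{j+1}=\rho(1+O(\varepsilon))$. Each component of $\bv_{j+1}$ agrees with that of $\wt\bv/\rho$ up to a relative error $O(\varepsilon)$, and $\bv_{j+1}=\wt\bv/\gamma_{j+1}+O(\varepsilon)$. This proves \eqref{eq:ind} and the first two relations of \eqref{eq:local} for $i=j+1$. The third holds because
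\[
\gamma_{j+1}[\bv_{j+1},\bv_j]=[\bs,\bv_j]-a_j[\bv_j,\bv_j]+O(\theta)=O(\theta).
\]
At the start of the algorithm, Lemma~\ref{lem:id} gives $\wt\bv=\bt_1^\circ+O(\varepsilon)$. The argument of the present paragraph, with $\wt\bt=\wt\bv$, then proves the case $j=1$ and shows that $\gamma_1=O(1)$.

It remains to bound the entries of $J_j$ by $\norm{M}+1$. So far we know that they are $O(1)$. Apply Lemma~\ref{lem:span} to $\bt_1,\dots,\bt_{j+1}$, and put $v_i=\iota(\bv_i)$ and $z_i=(q_i,w_i'')$. By \eqref{eq:unit} we have $w_i=\cH z_i+O(\theta)$. For $i\le j$ it follows that
\[
\gamma_{i+1}v_{i+1}+a_iv_i+\gamma_iv_{i-1}=\iota(\bt_{i+1})=(\cH^{1/2}\cN w_i,\,0)+O(\theta)=Mv_i+O(\theta).
\]
Together with \eqref{eq:iota} and \eqref{eq:local}, these are the hypotheses of Lemma~\ref{lem:dil} for $j$ steps, with $\omega=O(1)$ and $\epsilon=O(\theta)$. We obtain
\begin{equation}\label{eq:back}
(I\otimes M+\Delta)\wh V\uI=\wh VJ_j,\qquad\norm{\Delta}_F=O(k^2\theta).
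\end{equation}
For large $c_0$ we have $\norm{\Delta}_F\le\delta\le1$. Hence $\norm{J_j}\le\norm{M}+1$, and the induction is complete.

\medskip\noindent\emph{Step 2: the least squares problem.}
Take $j=k$ in \eqref{eq:back}, and let
\[
T_0=\alpha I+I\otimes M,\qquad \wh T=T_0+\Delta,\qquad G=J_k+\alpha\uI .
\]
By \eqref{eq:M0} we have $\sigma(T_0)=\Lambda$, and so $\sigma(\wh T)\subset\Lambda_\delta$. From $\wh T\wh V\uI=\wh VG$ we get $\sigma_{\min}(G)\ge\lambda_0/2$. The columns of $\wh V\uI$ span the $k$th Krylov subspace of $\wh T$ and $\wh Ve_1$. Therefore, for every $\varphi\in\Phi_k$,
\begin{equation}\label{eq:tau1}
\tau:=\min_c\norm{\gamma_1e_1-Gc}\le\norm{\varphi(\wh T)\gamma_1\wh Ve_1}=O(\norm{\varphi}_\delta).
\end{equation}

Next, $\gamma_1\wh Ve_1=\wh y+O(\theta)$, where $\wh y$ is $\cH^{1/2}y_1$ padded with zeros. By \eqref{eq:M0}, $\norm{\varphi(T_0)\wh y}=\norm{\varphi(\cT)\cP^{-1}b}_{\cH}$. In orthonormal eigenvector bases of $\wh T$ and $T_0$, the entries of $\varphi(\wh T)-\varphi(T_0)$ are those of $\Delta$ multiplied by divided differences of $\varphi$ at points of $\Lambda_\delta$. The norm of this matrix is thus at most $\delta$ times the Lipschitz constant of $\varphi$ on $\Lambda_\delta$. We conclude that
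\begin{equation}\label{eq:tau2}
\tau\le\sqrt h\,\norm{\varphi(\cT)\cP^{-1}b}+O\bigl(\delta\norm{\varphi}_{\delta,\rm Lip}\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: the true residual.}
This step follows the usual analysis of the MINRES update; cf.~\cite{SVM}. Let $P=[p_1,\dots,p_k]$ and $W=[w_1,\dots,w_{k+1}]$, whose Frobenius norms are $O(\sqrt k)$. The recurrence for the $w_j$ multiplies the \emph{computed} $p_j$ by $\cS$, and it does not involve the $q_j$. Its errors therefore depend neither on $\eta$ nor on $\theta$:
\begin{equation}\label{eq:flex}
b-\cS\xi_0=\gamma_1w_1+O(u),\qquad\norm{\cS P-WG}_F=O(\sqrt k\,u).
\end{equation}

Givens QR factorization is columnwise backward stable \cite[Theorem~19.10]{Hig}. For a matrix of order $k+1$, the computed triangular factor is an exact one for a matrix whose columns carry relative perturbations $O(ku)$. We apply this to $[G,\gamma_1e_1]$. The perturbation has norm $O(k^{3/2}u)$, which is at most $\lambda_0/4$ by \eqref{eq:cond}. So $R$ is nonsingular with $\norm{R^{-1}}\le4/\lambda_0$, and $\norm{f}=O(1)$. The vector $c=R^{-1}f_{1:k}$ solves the perturbed least squares problem exactly. Both $c$ and the minimizer in \eqref{eq:tau1} have norm $O(1/\lambda_0)$, and hence
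\begin{equation}\label{eq:ls}
\norm{\gamma_1e_1-Gc}\le\tau+O(k^{3/2}u/\lambda_0).
\end{equation}

The matrix $D=[d_1,\dots,d_k]$ satisfies $DR=P+F_D$ with $\norm{F_D}_F=O(u)(\norm{P}_F+\norm{D}_F)$. Since $u/\lambda_0$ is small by \eqref{eq:cond}, this gives $\norm{D}_F=O(\sqrt k/\lambda_0)$ and $\norm{F_D}_F=O(\sqrt k\,u/\lambda_0)$. The $k$ updates of the iterate add an error $O(k^{3/2}u/\lambda_0)$. As $Df_{1:k}=Pc+F_Dc$, we find
\[
\xi_k=\xi_0+Pc+O(k^{3/2}u/\lambda_0^2).
\]
With \eqref{eq:flex} and \eqref{eq:ls},
\[
\norm{b-\cS\xi_k}\le\norm{W}\,\norm{\gamma_1e_1-Gc}+O(k^{3/2}u/\lambda_0^2)=O\bigl(\sqrt k\,\tau+k^2u/\lambda_0^2\bigr).
\]
Inserting \eqref{eq:tau1} and \eqref{eq:tau2} proves \eqref{eq:main}. \qed

\subsection{Inner iterations for the leading block}

The most degenerate choice is $A_0=A$, for which $E=0$. It describes the common situation in which systems with $A$ are solved by an inner iteration.

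\begin{corollary}\label{cor:inner}
Consider BP with $A_0=A$, $S\preceq S_0$, $\norm{b}_{\cD^{-1}}\le1$ and $u=0$. Let $\kappa=1/\lambda_{\min}(S_0^{-1}S)$, and let $c_0,c_1$ be the constants of Theorem~\ref{thm:main} for $L=1$. Given $k\ge1$ and $0<\delta\le1/(2\kappa)$, suppose that the solves satisfy {\rm(E1)} with $\eta\le\delta^2/(c_0^4k^5)$. Then Algorithm~\ref{alg} with $\theta=\delta/(c_0k^2)$ satisfies
\[
\norm{b-\cS\xi_k}_{\cD^{-1}}\le c_1\sqrt k\min_{\varphi\in\Phi_k}\norm{\varphi}_\delta\le2c_1\sqrt k\left(\frac{\sqrt{3\kappa}-1}{\sqrt{3\kappa}+1}\right)^k,
\qquad\text{where }\Lambda=\sigma(S_0^{-1}S)\cup\{1\}.
\]
\end{corollary}

\begin{proof}
The bounds \eqref{eq:L} hold with $L=1$, and $\cT$ is block upper triangular with diagonal blocks $I$ and $S_0^{-1}S$. Thus $\lambda_0=1/\kappa$, and \eqref{eq:cond} holds. The second inequality is the Chebyshev bound for $[1/(2\kappa),3/2]\supset\Lambda_\delta$.
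\end{proof}

Up to the widening by $\delta$, the first bound reflects the whole eigenvalue distribution of the preconditioned Schur complement. It holds without restarts, and the inner tolerance depends on the target accuracy only through $k$. By comparison, the theory of inexact Schur complement products \cite{SS} asks for early inner solves at the level of the target accuracy.

\section{Examples}\label{sec:examples}

All examples concern BP with $A=A_0=I_{m+1}$, $S_0=I_m$ and $C=0$. In the first two, $B=[\Sigma,0]$ with a diagonal matrix $\Sigma$, and $\Sigma^2$ has distinct diagonal entries in $(0,\frac14]$. The right-hand side is a multiple of $(e_{m+1},b'')$, where $b''$ is a unit vector without zero entries. We normalize the multiple to one.

\begin{example}[The correction is needed]\label{ex:raw}
The semi-norm sees only the second block of the preconditioned residual, on which $\cT$ acts as $\Sigma^2$. For $k\le m$ the residual polynomial $\varphi$ of MINRES or CG therefore has $k$ zeros in $(0,\frac14]$. Entry $m+1$ of the uncorrected residual equals $\varphi(1)$, and $|\varphi(1)|\ge3^k$. Thus the uncorrected iterates diverge exponentially, while the corrected ones obey Theorem~\ref{thm:exact}.
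\end{example}

\begin{example}[The stabilization is needed]\label{ex:break}
Let $u=0$, and let the solve with $A_0$ multiply the last coordinate by $1-\eta$, where $0<\eta\le\frac12$. With $\theta=0$, Algorithm~\ref{alg} then carries out the exact process for $\wt A_0=\diag(I_m,1/(1-\eta))$. Denote the corresponding matrices by tildes. The Krylov vector $z=\wt\cT^k\wt\cP^{-1}b$ satisfies
\[
z^T\wt\cH z=-\eta(1-\eta)^{2k+1}+\norm{\Sigma^{2k}b''}^2\le-\tfrac12\eta\,4^{-k}+16^{-k},
\]
which is negative as soon as $4^k>2/\eta$. For such $k$, the first $k+1$ Lanczos vectors cannot all have positive squared norm. Hence the process breaks down within $O(\log(1/\eta))$ steps, however slowly the iteration for $\Sigma^2$ converges.
\end{example}

\begin{example}[The exponent $1/2$ is optimal]\label{ex:sharp}
Fix $k\ge1$ and $0<\eta\le1$. Let $m=k+1$, $B=[I_m,0]$, $b'=0$ and $b''=m^{-1/2}(1,\dots,1)^T$. Then $L=1$ and $\Lambda=\{1\}$. Let $u=0$, and let the solve with $A_0$ multiply coordinate $i\le m$ by $1+t_i$, where $t_i\in[\eta/4,\eta]$.

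The perturbed matrix $\wt K=\cS\wt\cP^{-T}$ contains the decoupled blocks
\[
\begin{bmatrix}1+t_i&t_i\\1+t_i&1+t_i\end{bmatrix}.
\]
The $i$th block has the eigenvalue $\lambda_i=1+t_i+\sqrt{t_i(1+t_i)}$ with left eigenvector $(1,s_i)$, where $s_i=\sqrt{t_i/(1+t_i)}\in[\sqrt{\eta/5},1]$.

After $k$ steps, Algorithm~\ref{alg} with any $\theta$ and flexible GMRES \cite{Saad} with the preconditioner $\cP^T$ both have a residual $r=\varphi(\wt K)b$ with $\varphi\in\Phi_k$. Testing with the left eigenvectors gives $\norm{r}\ge|\varphi(\lambda_i)|\sqrt{\eta/(10m)}$ for every $i$. We can choose the $t_i$ so that the $\lambda_i$ are equally spaced in $[1,4]$, with spacing at least $\sqrt\eta/(2k)$. Lagrange interpolation at these points yields
\[
1=\varphi(0)\le\frac{8^k}{k!}\Bigl(\frac{2k}{\sqrt\eta}\Bigr)^k\max_i|\varphi(\lambda_i)|\le\Bigl(\frac{44}{\sqrt\eta}\Bigr)^k\max_i|\varphi(\lambda_i)| .
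\]
Therefore
\[
\norm{r}\ge\frac{\eta^{(k+1)/2}}{44^k\sqrt{10(k+1)}} .
\]
On the other hand, \eqref{eq:main} with $\varphi(\lambda)=(1-\lambda)^k$ gives $\norm{r}\le c_1\sqrt k\,\delta^k$. Suppose such a bound held with $\delta=O(\eta^s)$ for some $s>\frac12$, with constants that may depend on $k$. Taking $k>1/(2s-1)$ and letting $\eta\to0$ gives a contradiction.
\end{example}

\section{Concluding remarks}\label{sec:concl}

For the three Bramble--Pasciak-type methods with $\cH\succeq0$, degeneracy of the inner product is no obstacle to convergence with three-term recurrences. In exact arithmetic the corrected iterates match full GMRES in the natural norms, up to a factor depending only on $L$. Under the smallness condition \eqref{eq:cond}, the stabilized recurrence retains a spectral convergence bound when the operations are inexact. Its dependence on the accuracy of the solves has the best possible exponent.

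The results have limitations. The powers of $k$ in Theorem~\ref{thm:main} come from worst-case estimates, and condition \eqref{eq:cond} is restrictive at standard working precisions. We do not know whether the exponent $1/3$ of $u$ is sharp. The Euclidean conditioning of $A_0$ and $S_0$ still enters through the error model (Remark~\ref{rem:model}). Finally, the analysis is theoretical, and the best practical choice of $\theta$ remains to be determined by experiments.

\end{document}
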